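# Online Clustering between Facility Location and Sum-Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Online $\ell_p$-Radii Clustering, each of $n$ demand points must permanently join a cluster when it arrives. A cluster costs a fixed amount plus the $\ell_p$ norm of the distances from its points to its best center. The case $p=\infty$ is Online Sum-Radii Clustering, and $p=1$ has the objective of Facility Location. For $p=1$, we give a deterministic constant-competitive algorithm that never merges clusters or reassigns demands. For every fixed $1<p<\infty$, we determine the competitive ratio up to powers of $\log\log n$. With $q=p/(p-1)$, the deterministic ratio is $(\log n)^{1/q}$ and the randomized ratio is $(\log n)^{1/(q+1)}$. Thus, for randomized algorithms, every intermediate norm is exponentially harder than both extremes. In $\mathbb R^k$, the deterministic exponent jumps from $1/(q+1)$ to $1/q$ exactly when $k$ exceeds $q$.

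## 1 Introduction

Two standard measures of a cluster are the sum and the maximum of the distances to its center. Together with an opening cost per cluster, they define Facility Location and Sum-Radii Clustering. Both problems have a nearly logarithmic deterministic competitive ratio. Fotakis and Koutris [9] observed that they nevertheless behave differently. Online Facility Location is already hard on the line, whereas Online Sum-Radii Clustering is easy on the line and hard in the plane. They also showed that, for Sum-Radii, it makes only a constant difference whether a center is fixed when its cluster opens or is chosen in hindsight.

In this work, we ask what happens between the two problems. We measure a cluster by the $\ell_p$ norm of its distances, and adopt the Flexible-Cluster version of [9], where only the assignment of demands to clusters is irrevocable. This version isolates the cost of committing to a partition. It suits applications in which each item receives a permanent label, while the representative of a label may be recomputed.

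### 1.1 Previous Work

Meyerson [14] introduced Online Facility Location. Fotakis [8] proved that, with fixed centers, its deterministic and randomized ratios are $\Theta(\log n/\log\log n)$, even on the line. Constant ratios are known if clusters may be merged [7], or if facilities may move and demands are served by the nearest one [5]. Both relaxations revise the partition. Moseley, Newman and Pruhs [16] keep the partition irrevocable and choose centers in hindsight, as we do. They study $k$-Median, and achieve cost $O(k^53^k)$ times a given upper bound on the optimum.

Csirik et al. [4] obtained constant ratios for sum-of-diameters clustering on the line. For Online Sum-Radii Clustering, the deterministic ratio is $\Theta(\log n)$ both in general metrics and in the plane, and the randomized ratio is $\Omega(\log\log n)$ [9].

Herold, Kipouridis and Spoerhase [10, 11] studied offline clustering with a norm inside each cluster. The closest online result is due to Kesselheim et al. [12]. They assign $n$ jobs to $m$ given machines, each with a symmetric norm, and obtain a ratio of $O(\log m\log n)$ for the sum of the machine costs. In clustering, $m$ would be the number of potential centers. We know of no earlier sublogarithmic bound for an intermediate norm.

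### 1.2 Contribution

Let $1/p+1/q=1$. The table gives the competitive ratios, where $\tilde\Theta$ hides powers of $\log\log n$. The first two columns are new.

| | $p=1$ | $1<p<\infty$ | $p=\infty$ |
|---|---|---|---|
| Deterministic, general metrics or $\mathbb R^k$ with $k>q$ | $\Theta(1)$ | $\tilde\Theta((\log n)^{1/q})$ | $\Theta(\log n)$ [9] |
| Deterministic, $\mathbb R^k$ with $k\le q$ | $\Theta(1)$ | $\tilde\Theta((\log n)^{1/(q+1)})$ | $\Theta(1)$ [4] |
| Randomized, general metrics | $\Theta(1)$ | $\tilde\Theta((\log n)^{1/(q+1)})$ | $\Theta(\log\log n)$ ([9], Section 6) |

For example, when $p=2$, the deterministic exponent is $1/3$ on the line and in the plane, and $1/2$ from dimension three on. Randomization gives $1/3$ in every metric space.

Section 3 treats $p=1$. It shows that the lower bound for Online Facility Location disappears as soon as centers are free, so the merges of [7] are unnecessary in this model.

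Section 4 gives two lower bounds. The deterministic one extends the counting argument of [9]. The randomized one holds on the line and exploits an obstacle absent at both extremes: a burst of demands may be cheap to add to a cluster now, yet make that cluster useless later. We also show that fixed centers force a ratio of $\Omega(\log n/\log\log n)$ for every finite $p$. Hence the equivalence of versions in [9] holds only for $p=\infty$.

Sections 5 and 6 give the upper bounds, using a single procedure with three choices of parameters.

### 1.3 Other Related Work

Patton, Russo and Singla [17] apply one norm to all connection costs of Online Facility Location, rather than one per cluster. Models that charge for moving centers appear in [3, 6]. Our scales in Section 3 are an online form of the radii of Mettu and Plaxton [13], in the counting formulation of [2]. Our prices play the role of the dual variables in [9], and Section 6 uses multiplicative updates in the manner of [1, 15].

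## 2 Notation, Problem Definition, and Preliminaries

Let $(M,d)$ be a metric space, and let $B(u,r)$ denote a closed ball. Demands at the same point count separately. For a set $C$ of demands, let
$$\operatorname{rad}_p(C)=\min_{z\in M}\Big(\sum_{u\in C}d(u,z)^p\Big)^{1/p}.$$
We assume that the minimum is attained. Requiring $z\in C$ would change it by a factor of at most 2.

**Online $\ell_p$-Radii Clustering.** At most $n$ demands arrive one at a time. Each must join an existing cluster or start a new one, and this choice is final. We scale the opening cost to 1, so a cluster $C$ costs $1+\operatorname{rad}_p(C)$. The objective is the total cost.

**Competitive Ratio.** We compare the (expected) cost with the optimal offline cost $\mathrm{OPT}$, and the adversary is oblivious. We write $a\lesssim b$ for $a=O(b)$. Hidden constants depend only on $p$ and, in Euclidean space, on the dimension. We assume that $n$ is large and known (see the Appendix), and set $H=2\lceil\log_2n\rceil+1$.

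**Linearized Costs.** For $\lambda>0$, let $c_\lambda(x)=x^p/\lambda^{p-1}$. Since $x\le\lambda+c_\lambda(x)$, every point $z$ satisfies
$$\operatorname{rad}_p(C)\le\lambda+\sum_{u\in C}c_\lambda(d(u,z)).\tag{1}$$
For a set $S$ of demands, define
$$\mathrm{FL}_\lambda(S)=\inf_{Z\subseteq M}\Big\{\lambda|Z|+\sum_{u\in S}c_\lambda(d(u,Z))\Big\}.$$
For $p=1$, we have $\mathrm{FL}_1(S)=\mathrm{OPT}$ when $S$ is the whole input.

## 3 Online $\ell_p$-Radii Clustering and Facility Location

We describe a procedure that is constant-competitive against $\mathrm{FL}_1$ for every finite $p$. It settles the case $p=1$ and serves as a subroutine for $p>1$.

**Chains.** The *scale* $R_u$ of a new demand $u$ is the smallest integral power of 4 such that $B(u,R_u)$ contains at least $R_u^{-p}$ of the demands seen so far, including $u$. Thus $n^{-1/p}\le R_u\le1$. We use the following property.

> (P) A set of diameter at most $\delta$ contains fewer than $\delta^{-p}$ demands of scale at least $4\delta$.

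Indeed, otherwise the last such demand would have scale at most the power of 4 in $[\delta,4\delta)$.

The procedure partitions the demands into *chains*. Each chain has a distinguished demand, its *tip*. A new demand $u$ follows the first applicable rule.

1. If a tip $t$ has $R_t\le R_u$ and $d(u,t)\le12R_u$, then $u$ joins the chain of $t$.
2. If a tip $t$ has $R_t>R_u$ and $d(u,t)\le6R_t$, choose such a tip of smallest scale. Then $u$ joins its chain and becomes the tip.
3. Otherwise, $u$ starts a chain and is its tip.

Successive tips decrease in scale by a factor of at least 4, so all successors of a tip $t$ lie within $8R_t$ of it. Hence the final tip $t(u)$ of the chain of $u$ satisfies
$$R_{t(u)}\le R_u,\qquad d(u,t(u))\le20R_u.\tag{2}$$

**Theorem 1.** *For $p=1$, using the chains as clusters is $O(1)$-competitive in every metric space.*

The theorem follows from Lemma 2 below, applied to all demands and all final tips.

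**Lemma 1.** *The balls $B(t,2R_t)$ around the final tips are pairwise disjoint.*

*Proof.* Let $s\ne t$ be final tips with $R_t\le R_s$. We show that $d(s,t)>4R_s$. Let $t'$ be the first tip of scale at most $R_s$ in the chain of $t$.

If $t'$ precedes $s$, then Rule 1 failed for $s$. So the tip of the chain of $t$ was then more than $12R_s$ from $s$, and it moves by at most $8R_s$ afterwards. If $t'$ follows $s$ and $R_{t'}=R_s$, the failure of Rule 1 for $t'$ gives the same bounds.

Finally, suppose that $t'$ follows $s$ and $R_{t'}\le R_s/4$. Then $t'$ either started a chain or replaced a tip of scale greater than $R_s$. So $s$ was not eligible in Rule 2, and $d(s,t')>6R_s$, whereas $d(t',t)\le2R_s$. ∎

**Lemma 2.** *Let $X$ be a set of final tips, and let $U$ be a set of demands from their chains. If a set $S'$ of demands contains $U$ and all demands in $B(t,R_t)$ for $t\in X$, then*
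$$|X|+\sum_{u\in U}d(u,t(u))^p\lesssim\mathrm{FL}_1(S').$$

*Proof.* Fix a finite set $Z$ of centers. For $t\in X$, either $Z$ meets $B(t,2R_t)$, or the at least $R_t^{-p}$ demands in $B(t,R_t)$ each have $d(u,Z)>R_t$. By Lemma 1, $|X|\le|Z|+\sum_{u\in S'}d(u,Z)^p$.

Demands with $d(u,t(u))\le2^{10}d(u,Z)$ are paid for directly. Group the others into sets $U_j$ according to $d(u,t(u))\in[2^j,2^{j+1})$. Choose nested sets $N_{i+1}\subseteq N_i\subseteq X\cup Z$, where $N_i$ is maximal with pairwise distances greater than $2^i$.

Map each $u\in U_j$ to a point $x\in N_{j-9}$ within distance $2^{j-8}$. By (2), $R_u\ge2^{j-5}$. So (P), with $\delta=2^{j-7}$, shows that the demands mapped to $x$ contribute at most $2^{8p}$ to the sum.

Each point $x$ that is used has a partner $x'\in N_{j-9}$ with $0<d(x,x')\le2^{j+2}$, namely a point within $2^{j-9}$ of $t(u)$. If $x\in N_{j+3}$, then $x'\notin N_{j+3}$, and no other point of $N_{j+3}$ has the same partner. Thus at most $2|N_{j-9}\setminus N_{j+3}|$ points are used for $U_j$. The sum of these numbers over $j$ is at most $24(|X|+|Z|)$. ∎

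**Bins.** For $p>1$, we need parts of bounded radius and a guarantee that holds locally. Take a binary search tree of depth at most $\lceil\log_2H\rceil$ whose leaves are the possible scales, and hang an infinite path below each leaf. Every node has a *range*, which is an interval of scales. At and below a leaf, the range is a single scale.

Each chain has one *bin* per node. A demand enters the highest open bin of its chain whose range contains its scale. A bin closes as soon as its $\operatorname{rad}_p$ exceeds 1.

**Lemma 3.** *Every bin has $\operatorname{rad}_p\le42$. Let $S$ be the input and $\Omega\subseteq M$, and call a demand $u$ deep if $B(u,40R_u)\subseteq\Omega$. Then $O(\log H)\cdot\mathrm{FL}_1(S\cap\Omega)$ bins contain a deep demand.*

*Proof.* Before its last demand, a bin is empty or has a center of cost at most 1. By (2), the last demand is within distance 41 of this center. This proves the first claim.

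Let $X$ be the final tips of the chains that contain a deep demand. In each such chain, let $R^*$ be the largest scale of a deep demand, and put all demands of scale at most $R^*$ into $U$. By (2), Lemma 2 applies with $S'=S\cap\Omega$.

A bin with a deep demand is a root, or is a child of a closed bin whose range contains a scale at most $R^*$. In each chain, at most $\lceil\log_2H\rceil$ of these closed bins also have a scale greater than $R^*$ in their range. Every other one consists of demands of $U$ and contributes more than 1 to $\sum_Ud(u,t(u))^p$. Lemma 2 completes the proof. ∎

We write $\mathcal B_\lambda$ for this procedure run with all distances divided by $\lambda$. In the original units, its bins have $\operatorname{rad}_p\le42\lambda$, the bound in (P) is $(\lambda/\delta)^p$, and the bound in Lemma 3 is $O(\log H)\cdot\mathrm{FL}_\lambda(S\cap\Omega)/\lambda$.

## 4 Lower Bounds on the Competitive Ratio

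From now on, $1<p<\infty$ unless stated otherwise.

### 4.1 A Lower Bound for Randomized Algorithms on the Line

**Theorem 2.** *Every randomized algorithm has competitive ratio $\Omega\big((\log n/\log\log n)^{1/(q+1)}\big)$ on the line, and in every $\mathbb R^k$.*

*Proof.* For an integer $t\ge2$, set
$$L=\lceil t^{q+1}\rceil,\quad w=t^{1/q},\quad\Gamma=4Lt,\quad m_i=\lceil(8\Gamma)^p\rceil^i,\quad\delta_i=w\,m_i^{-1/p}.$$
Start with $a_1=0$. For $i=1,\dots,L$, burst $i$ consists of $m_i$ demands at $x_i=a_i+\Gamma\delta_i$. After the burst, independently declare it a *decoy* with probability $1/t$. Let $\gamma_i=\Gamma$ for a decoy and $\gamma_i=1$ otherwise, and set $a_{i+1}=x_i-\gamma_i\delta_i$. The number of demands is $2^{O(L\log L)}$, so we can take $L=\Omega(\log n/\log\log n)$.

All later points $x_j$ and $a_j$ lie in $[a_{i+1},a_{i+1}+\delta_i/4]$. Therefore $|x_i-a_{L+1}|\le\gamma_i\delta_i$, and the balls $B(x_i,\gamma_i\delta_i/4)$ are pairwise disjoint.

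An offline solution gives each decoy its own cluster and serves all other bursts from $a_{L+1}$. Since $1/q+(q+1)/p=q$,
$$\mathbb E[\mathrm{OPT}]\le L/t+1+wL^{1/p}\lesssim L/t.$$

Fix a deterministic algorithm, with total cost $\mathrm{ALG}$. The *load* $A_C$ of a cluster $C$ is the sum, over the bursts, of the fraction of the burst assigned to $C$. Let $A'_C$ be the same sum over the decoys. The center of $C$ lies in at most one of the disjoint balls, so
$$\operatorname{rad}_p(C)\ge\frac w4\max\Big\{(A_C-1)_+^{1/p},\ \Gamma\,(A'_C-1)_+^{1/p}\Big\}.$$
Using $(2t)^{1/q}\le2w$ and $A'_C\le L$, we obtain
$$\min\{A_C,2t+1\}\le1+8\operatorname{rad}_p(C),\qquad t\,(A'_C-1)_+\le\operatorname{rad}_p(C).\tag{3}$$

Let $\beta_i$ be the fraction of burst $i$ assigned to clusters whose load before that burst was at least $2t$. The first inequality in (3) gives $L-\sum_i\beta_i\le8\,\mathrm{ALG}$.

The value $\beta_i$ is fixed before burst $i$ is declared a decoy. Moreover, at most $L/(2t)$ clusters reach load $2t$. So the second inequality in (3) gives
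$$\mathbb E\sum_i\beta_i=t\,\mathbb E\sum_{i\text{ decoy}}\beta_i\le t\,\mathbb E\sum_{C:A_C\ge2t}A'_C\le L/2+\mathbb E[\mathrm{ALG}].$$
Hence $\mathbb E[\mathrm{ALG}]\ge L/18$, and Yao's principle yields the ratio $\Omega(t)$. ∎

For comparison, the construction of [8] extends to every finite $p$.

**Proposition 1.** *Let $1\le p<\infty$. If each center must be fixed when its cluster opens, every randomized algorithm has ratio $\Omega(\log n/\log\log n)$ on the line.*

*Proof.* Let $m_i=\lceil(4L^3)^p\rceil^i$ and $\delta_i=2Lm_i^{-1/p}$. For $i=1,\dots,L$, place $m_i$ demands at $x_i=x_{i-1}+\xi_i\delta_i$, where $x_0=0$ and $\xi_i$ is uniform in $\{1,\dots,2L\}$. Since $|x_L-x_i|\le\delta_i/L^2$, one cluster centered at $x_L$ costs at most 3.

Suppose that the algorithm has fewer than $L$ centers before burst $i$. With probability at least $1/2$, they are all at distance at least $\delta_i/2$ from $x_i$. It must then open a cluster or pay at least $m_i^{1/p}\delta_i/2=L$. Its expected cost is thus at least $L/2$, and $\log n=O(L\log L)$. ∎

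### 4.2 A Stronger Lower Bound for Deterministic Algorithms

**Theorem 3.** *If $k>q$, every deterministic algorithm has competitive ratio $\Omega((\log n)^{1/q})$ in $\mathbb R^k$.*

*Proof.* Let $K=\lfloor(\log_2n)/k\rfloor$. A *cube of level $i$* is a set $2^ia+\{0,\dots,2^i-1\}^k$ with $a\in\mathbb Z^k$. The adversary scans one cube of level $K$, in an order that visits the points of each subcube consecutively. It places a demand at every point that does not lie in a *marked* cube.

After a demand is assigned, the adversary marks its level-0 cube. If the demand's cluster now has exactly $2^j$ members, it also marks the $O(1)$ cubes of level $\lceil j/q\rceil$ that meet $B(z',2^{j/q})$, where $z'$ is a currently optimal center of that cluster. Let $N$ be the number of demands and $b_i$ the number of markings at level $i$. Summing geometrically within each cluster gives $\sum_ib_i2^{iq}\lesssim N$.

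We first show that the algorithm pays at least $N/12$. Consider a final cluster with $2^{j+1}\le|C|<2^{j+2}$, optimal center $z$ and radius $\ell$. Let $z'$ be the center used for its first $2^j$ demands. Minkowski's inequality on these demands gives $2^{j/p}d(z,z')\le2\ell$. The next $2^j$ demands lie outside $B(z',2^{j/q})$, so
$$2^j=2^{j/p}2^{j/q}\le\ell+2^{j/p}d(z,z')\le3\ell.$$
Thus every cluster, including a singleton, costs at least $|C|/12$.

Next, let $n_h$ be the number of level-$h$ cubes containing a demand. Just after its last demand is processed, such a cube is covered by marked cubes. Either it lies in a cube of level at least $h$ that was marked at this very step, or it is covered by marked proper subcubes. Therefore
$$n_h\le\sum_{i\ge h}b_i+\sum_{i<h}b_i2^{(i-h)k}.$$
Since $k>q$, it follows that $\sum_{h=0}^Kn_h2^{hq}\lesssim\sum_ib_i2^{iq}\lesssim N$. Choose $h$ with $n_h2^{hq}\lesssim N/K$, and use one cluster per occupied cube of that level. By Hölder's inequality,
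$$\mathrm{OPT}\le n_h+\sqrt k\,2^hn_h^{1/q}N^{1/p}\lesssim N/K^{1/q}.\qquad∎$$

## 5 A Nearly Optimal Deterministic Algorithm

The algorithm assigns a price to each demand and spends little more than the sum of the prices. A demand gets a low price in two situations: a nearby ball has already paid for a cluster of its own, or it has paid a $\theta$ fraction of that amount and can reuse an existing cluster. The parameter $\theta$ balances the cost of waiting against the damage done by decoys.

Fix parameters $0<\theta\le1$ and $1\le\kappa\le\theta H$. The *sizes* are $\lambda=1,2,\dots,2^{H-1}$, and the *prices* are $y=1,1/2,\dots,2^{1-H}$. Put
$$r(\lambda,y)=y^{1/p}\lambda^{1/q},\qquad\tau(1)=1,\qquad\tau(\lambda)=\kappa\lambda\ \ (\lambda\ge2),\qquad\Psi=H^{q+4}.$$
Note that $c_\lambda(r(\lambda,y))=y$. We also use $r$ with arbitrary nonnegative arguments.

**The Algorithm.** We run one copy of $\mathcal B_\lambda$ for each size. Every bin has an account, and a bin of $\mathcal B_\lambda$ is *funded* once its account holds at least $\lambda$. Each funded bin has an actual cluster, initially empty. A demand may be recorded in several bins, but it joins exactly one actual cluster.

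Every demand $u$ receives a value $y_u$, which is a price or 0. Let $\mu_y(A)$ be the total price of the processed demands in $A$ that have price $y$. For a new demand $u$, a price $y$ and a size $\lambda$, let $B=B(u,r(\lambda,y))$. We say that, at price $y$,

- $\lambda$ is *full* if $\mu_y(B)\ge\tau(\lambda)$;
- $\lambda\ge2$ is *warm* if $\mu_y(B)\ge\theta\lambda$;
- $\lambda$ is *leading* if it is warm and no size greater than $\Psi\lambda$ is warm;
- $\lambda$ is *ripe* if it is leading and $\mu_y(B\cap L_\lambda)\ge\theta\lambda$.

Here $L_\lambda$ is the set of demands $v$ for which $\lambda$ was leading at price $y_v$. A size $\lambda$ *beats* $y$ if it is full, or if it is ripe and $\mathcal B_\lambda$ would put $u$ into a funded bin. The smallest price is never beaten, because $n2^{1-H}<1/H\le\theta$.

The demand $u$ is processed as follows.

1. Give $u$ to $\mathcal B_1$. If its bin is funded, $u$ joins that bin's cluster, we set $y_u=0$, and we stop.
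2. Let $y_u$ be the largest price that is not beaten.
3. If $y_u=1$, make $u$ a singleton. Otherwise, if some size is full at $2y_u$, declare $u$ *passed*. Otherwise, choose a size $\lambda$ that beats $2y_u$, give $u$ to $\mathcal B_\lambda$, and let it join the cluster of its bin.
4. Give $u$ to $\mathcal B_\lambda$ for every size $\lambda$ ripe at $y_u$. Add $y_u$ to the accounts of these bins and of its bin in $\mathcal B_1$.

All the conditions refer to the state before $u$ arrives. Since $y_u$ is not beaten, the bins in Step 4 are unfunded, and the size chosen in Step 3 does not occur in Step 4. In particular, an account in $\mathcal B_\lambda$ never exceeds $2\lambda$.

For a passed demand $u$, let $y=2y_u$ and choose a size $\lambda$ full at $y$. If a cluster labeled $(y,\lambda)$ has its first demand within $2r(\lambda,y)$ of $u$, then $u$ joins it. Otherwise, $u$ starts a cluster with this label.

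**Competitive Analysis.** We prove the following.

**Theorem 4.** *With suitable parameters, the algorithm has competitive ratio $O((\log n)^{1/q}(\log\log n)^4)$ in every metric space, and $O((\log n)^{1/(q+1)}(\log\log n)^4)$ in $\mathbb R^k$ for $k\le q$.*

Let $Y=\sum_uy_u$, and let $|\mu_y|$ be the final value of $\mu_y(M)$. Set
$$\sigma=\kappa^{1/q},\qquad\rho=(\theta H)^{1/q}+\sigma/\theta.$$
Lemma 4 bounds the cost in terms of $Y$. Lemmas 5–8 show that $Y\lesssim\rho\log^3H\cdot\mathrm{OPT}$.

**Lemma 4.** *The clusters of the demands that are not passed cost $O(Y\log H)$. The clusters of the passed demands cost $O\big(Y(1+\sum_\lambda\lambda/\tau(\lambda))\big)$, where the sum is over the sizes that are ever full.*

*Proof.* The singletons cost at most $Y$. The cluster of a funded bin of $\mathcal B_\lambda$ costs at most $43\lambda$. The sizes that are leading for a demand at a given price lie within a factor $\Psi$ of each other, so each demand pays into $O(\log H)$ accounts. This proves the first claim.

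The first demands of the clusters labeled $(y,\lambda)$ have disjoint balls of radius $r(\lambda,y)$, each with $\mu_y\ge\tau(\lambda)$. So there are at most $|\mu_y|/\tau(\lambda)$ such clusters. By (1), each costs at most $2\lambda+2^py|C|$, and its demands have price $y/2$. ∎

Fix an optimal solution. For an optimal cluster $G$, let $z_G$ be its center, $\ell_G=\operatorname{rad}_p(G)$, and $W_G=1+\ell_G$. Optimality gives $W_G\le n$. Let $\lambda_G$ be the smallest size that is at least $\ell_G(\theta H)^{-1/p}$. For $u\in G$, put $\operatorname{con}(u)=c_{\lambda_G}(d(u,z_G))$. Then
$$\sum_u\operatorname{con}(u)\le(\theta H)^{1/q}\,\mathrm{OPT},\qquad\lambda_G\le2W_G,\qquad\theta H\lambda_G\le2\rho W_G\ \text{ if }\lambda_G\ge2.\tag{4}$$

**Lemma 5.** *(a) If $\lambda$ is a size and $A$ has diameter at most $r(\lambda,y)$, then $\mu_y(A)\le2\tau(\lambda)$. For any real $\lambda\ge1$, the bound $4\kappa\lambda$ holds.*

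*(b) Every optimal cluster has $\mu_y(G)\lesssim\sigma W_G$. Hence $Y\lesssim H\sigma\,\mathrm{OPT}$.*

*Proof.* The size $\lambda$ was not full for the last demand of price $y$ in $A$, so $\mu_y(A)\le\tau(\lambda)+1$. For real $\lambda$, round up to a size, or use $\mu_y(A)\le n$ if there is none.

For (b), take the smallest size $\lambda\ge\ell_G\kappa^{-1/p}$. The demands within $r(\lambda,y)/2$ of $z_G$ contribute at most $2\tau(\lambda)\lesssim\sigma W_G$. Each of the others has $y\le2^pc_\lambda(d(u,z_G))$, and these terms sum to at most $2^p\sigma\ell_G$. ∎

Call a demand $u\in G$ with $y_u>0$ *dominated* if some size $\Lambda>\Psi\lambda_G$ was warm for $u$ at $y_u$ or at $2y_u$. The next lemma saves almost all of the factor $H$ in Lemma 5(b) for these demands. It limits the interference between clusters of very different sizes.

**Lemma 6.** *The dominated demands have total price $O(\sigma\log H)\cdot\mathrm{OPT}$.*

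*Proof.* Call $u$ *near* if $\operatorname{con}(u)\le Hy_u$. By (4), the demands that are not near have total price at most $\mathrm{OPT}$.

In each cluster $G$ that has a near dominated demand, choose one of smallest price $y$, and choose a size $\Lambda$ witnessing its domination. Label $G$ with $(y,\Lambda)$, and put $r=r(\Lambda,2y)$. Every near demand $v\in G$ satisfies
$$d(v,z_G)\le r(\lambda_G,Hy_v)=r(H^{q-1}\lambda_G,y_v)\le r(\Lambda/H^5,y_v).\tag{5}$$
In particular, the chosen demand is within distance $r$ of $z_G$. With the convention $\mu_2=0$, it follows that
$$(\mu_y+\mu_{2y})(B(z_G,2r))\ge\theta\Lambda\ge\Lambda/H.\tag{6}$$

Let $J=2H^{5(p-1)}$. There are $O(\log H)$ prices in $[y,Jy)$. By Lemma 5(b), the demands of $G$ with these prices contribute $O(\sigma W_G\log H)$.

For the higher prices, fix a label $(y,\Lambda)$. Among the centers with this label, choose a maximal set with pairwise distances greater than $4r$. By (6), it has at most $H(|\mu_y|+|\mu_{2y}|)/\Lambda$ points.

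If $y'\ge Jy$, then $r\le r(\Lambda/H^5,y')$. So by (5), every near demand of price $y'$ in a cluster with this label lies within $5r(\Lambda/H^5,y')$ of a chosen point. Lemma 5(a), with $\lambda=10^q\Lambda/H^5\ge1$, bounds the total price of those around one point by $O(\kappa\Lambda/H^5)$.

Summing over the chosen points, the $H$ values of $y'$, the $H$ values of $\Lambda$, and all $y$ gives $O(\kappa Y/H^2)$. Since $\kappa\le H$, this is $O(\sigma\,\mathrm{OPT})$ by Lemma 5(b). ∎

The input $S_\lambda$ of $\mathcal B_\lambda$ may be expensive as a whole. We only need it to be cheap around the optimal centers of size $\lambda$, away from clusters of greater size. Define
$$a_G=\min\big(\{1\}\cup\{c_{\lambda_{G'}}(d(z_G,z_{G'})):\lambda_{G'}>\lambda_G\}\big),\qquad\Delta_G=r(\lambda_G,a_G)/4,$$
and let $\Omega_\lambda=\bigcup_{G:\lambda_G=\lambda}B(z_G,\Delta_G)$.

**Lemma 7.** $\sum_\lambda\mathrm{FL}_\lambda(S_\lambda\cap\Omega_\lambda)\lesssim\rho\log^2H\cdot\mathrm{OPT}$.

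*Proof.* Fix $\lambda$, and let $P_\lambda=\{z_G:\lambda_G=\lambda\}$. We first observe that if $w\in B(z_G,2\Delta_G)$ with $\lambda_G=\lambda$, and $w$ belongs to a cluster $G'$ with $\lambda_{G'}\ge\lambda$, then
$$c_\lambda(d(w,P_\lambda))\le\operatorname{con}(w).\tag{7}$$
This is immediate if $\lambda_{G'}=\lambda$. Otherwise $d(z_G,z_{G'})\ge r(\lambda_{G'},a_G)$, so $\operatorname{con}(w)\ge a_G/2^p\ge c_\lambda(d(w,z_G))$.

For $\lambda=1$, we use the centers $P_1$ and apply (7). Now let $\lambda\ge2$. For each $v\in S_\lambda\cap\Omega_\lambda$, the size $\lambda$ was ripe at a price $\hat y_v\in\{y_v,2y_v\}$. Put $s_v=r(\lambda,\hat y_v/\theta)$. Scan these demands in nondecreasing order of $s_v$, and add $v$ to an initially empty set $Q$ if $d(v,P_\lambda\cup Q)>4s_v$. We use the centers $Z=P_\lambda\cup Q$. Every scanned demand has $d(v,Z)\le4s_v$, and the balls $B(v,2s_v)$, $v\in Q$, are disjoint.

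Call $G'$ *comparable* if $\lambda/\Psi\le\lambda_{G'}<\lambda$. We charge the cost of $Z$ to three budgets:

- (i) $\operatorname{con}(w)$ for each $w\in S_\lambda\cup L_\lambda$;
- (ii) $y_w/\theta$ for each dominated $w\in S_\lambda\cup L_\lambda$;
- (iii) $\sigma W_{G'}/\theta$ for each comparable $G'$.

*Opening costs.* Let $v\in Q$. By ripeness, $B(v,s_v)$ contains demands $w\in L_\lambda$ of price $\hat y_v$ with $\sum_wy_w/\theta\ge\lambda$. Choose $G$ with $\lambda_G=\lambda$ and $v\in B(z_G,\Delta_G)$. Since $4s_v<\Delta_G$, all these demands lie in $B(z_G,2\Delta_G)$. They also satisfy $d(w,P_\lambda)>s_v$. Consider one of them, $w\in G'$.

- If $\lambda_{G'}\ge\lambda$, then (7) gives $y_w/\theta=c_\lambda(s_v)\le\operatorname{con}(w)$. The same inequality holds if $\lambda_{G'}<\lambda$ and $d(w,z_{G'})>s_v$. We charge (i).
- If $\lambda_{G'}<\lambda/\Psi$, then $w$ is dominated, and we charge (ii).
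- Otherwise, $G'$ is comparable and $z_{G'}\in B(v,2s_v)$. This happens for at most one $v\in Q$. By Lemma 5(b), budget (iii) covers all such demands of $G'$, up to a constant.

So $\lambda|Q|$ is at most a constant times the budgets.

*Connection costs.* Let $v\in S_\lambda\cap\Omega_\lambda$ belong to $G'$.

- If $\lambda_{G'}\ge\lambda$, or if $\lambda_{G'}<\lambda$ and $d(v,Z)\le2d(v,z_{G'})$, then $c_\lambda(d(v,Z))\le2^p\operatorname{con}(v)$. We charge (i).
- If $\lambda_{G'}<\lambda/\Psi$, then $v$ is dominated, and $c_\lambda(d(v,Z))\le c_\lambda(4s_v)\lesssim y_v/\theta$. We charge (ii).
- Otherwise, $G'$ is comparable and $D=d(z_{G'},Z)$ satisfies $d(v,Z)/2<D\le6s_v$. Thus $v$ costs $O(c_\lambda(D))$ and has price $\Omega(\theta c_\lambda(D))$. By Lemma 5(b), $G'$ has $O(\sigma W_{G'}/y)$ demands of each price $y$. Summing this geometric series, the demands of $G'$ in this case cost $O(\sigma W_{G'}/\theta)$. We charge (iii).

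Finally, sum over $\lambda$. Each demand lies in $O(\log H)$ of the sets $S_\lambda\cup L_\lambda$, and each optimal cluster is comparable for $O(\log H)$ sizes. Also $\sum_\lambda\lambda|P_\lambda|\le2\,\mathrm{OPT}$. The lemma follows from (4) and Lemma 6. ∎

**Lemma 8.** $Y\lesssim\rho\log^3H\cdot\mathrm{OPT}$.

*Proof.* Choose a constant $\varepsilon>0$ with $\varepsilon^{1/p}\sum_{i\ge0}2^{-i/q}\le1/2$. By (4) and Lemma 6, we may disregard the dominated demands and those with $\operatorname{con}(u)\ge\varepsilon y_u$.

We assign a *host* to every remaining demand $u$. Start at its optimal cluster. While the current cluster $G$ has $a_G<\varepsilon y_u$, move to a cluster attaining the minimum in the definition of $a_G$. Each move at least doubles the size, and a move to $G'$ has length at most $r(\lambda_{G'},\varepsilon y_u)$. So the final cluster $G$, the host of $u$, satisfies
$$d(u,z_G)\le r(\lambda_G,y_u)/2,\qquad y_u\le a_G/\varepsilon.\tag{8}$$

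Fix a host $G$, and write $\lambda=\lambda_G$ and $\eta=1000^{-p}$. By (8), its guests of price $y$ form a set of diameter at most $r(\lambda,y)$. We set aside three groups of guests.

*Guests of price greater than $\eta a_G$.* By (8), they have $O(1)$ different prices. By Lemma 5(a), they contribute $O(\tau(\lambda))$.

*If $\lambda\ge2$, guests for which $\lambda$ is not ripe at their own price.* Fix a price $y$. The guests for which $\lambda$ is not warm contribute at most $\theta\lambda+y$, as one sees by considering the last of them. For all other guests, $\lambda$ is leading, because they are not dominated and their own clusters have size at most $\lambda$. So they belong to $L_\lambda$. By the same argument, those among them for which $\lambda$ is not ripe contribute at most $\theta\lambda+y$. The total over all prices is at most $2\theta H\lambda+4$.

*Remaining guests of large scale.* Every remaining guest is given to $\mathcal B_\lambda$ and pays its price into its bin. These guests lie within $\delta/2$ of $z_G$, where $\delta=r(\lambda,\eta a_G)=\Delta_G/250$. By (P), fewer than $(\lambda/\delta)^p=\lambda/(\eta a_G)$ of them have scale at least $4\delta$ in $\mathcal B_\lambda$. They contribute at most $\lambda$.

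By (4) and $\kappa\le\theta H$, the three groups contribute $O(\rho W_G)$. Every other guest is deep with respect to $\Omega_\lambda$, since $\delta/2+160\delta\le\Delta_G$.

An account in $\mathcal B_\lambda$ holds at most $2\lambda$. So by Lemma 3, the deep guests of all hosts of size $\lambda$ have total price $O(\log H)\cdot\mathrm{FL}_\lambda(S_\lambda\cap\Omega_\lambda)$. Lemma 7 completes the proof. ∎

*Proof of Theorem 4.* In a general metric space, take $\theta=1$ and $\kappa=H$. Then $\rho=2H^{1/q}$ and $\sum_\lambda\lambda/\tau(\lambda)\le2$, so Lemmas 4 and 8 give the first bound.

In $\mathbb R^k$ with $k\le q$, a ball of radius $r(\lambda,y)$ can be covered by $A\lambda^{k/q}\le A\lambda$ sets of diameter $r(1,y)$, for a constant $A\ge1$. Each of these sets has $\mu_y\le2$, by Lemma 5(a). Take $\kappa=3A$ and $\theta=H^{-1/(q+1)}$. Then no size other than 1 is ever full, and $\rho\lesssim H^{1/(q+1)}$. The same two lemmas give the second bound. ∎

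## 6 A Randomized Online Algorithm

We now take $\kappa=1$ and $\theta=H^{-1/(q+1)}$ in an arbitrary metric space. Prices are computed as before. Randomness is used only to cluster the passed demands.

**The Algorithm.** We use the following covering procedure, whose parameters are radii $D_\lambda$ that are nondecreasing in the size $\lambda$. Buying a ball of size $\lambda$ at $v$ costs $\lambda$ and covers $B(v,2D_\lambda)$. A demand that is uncovered on arrival is a *miss* and costs 1. For a miss $u$, compute
$$g_\lambda(u)=\frac1H+\sum_{\substack{v\text{ earlier miss}\\d(u,v)\le D_\lambda}}x_\lambda(v),\qquad h_\lambda(u)=\sum_{\lambda'\ge\lambda}g_{\lambda'}(u),\qquad x_\lambda(u)=\frac{g_\lambda(u)}{\lambda\,(1+h_\lambda(u))^2}.$$
Independently for each $\lambda$, buy a ball of size $\lambda$ at $u$ with probability $x_\lambda(u)$.

For each price $y$, we run one copy of this procedure on the passed demands of price $y/2$, with $D_\lambda=4r(\lambda,y)$. A miss becomes a singleton. Any other demand joins the cluster of a ball that covers it.

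**Competitive Analysis.** The algorithm nearly matches the lower bound of Theorem 2.

**Theorem 5.** *The randomized algorithm has competitive ratio $O((\log n)^{1/(q+1)}(\log\log n)^4)$ in every metric space.*

**Lemma 9.** *If a fixed input can be partitioned into sets $A_j$ of diameter at most $D_{\lambda_j}$, the covering procedure has expected cost $O(\log H)\sum_j\lambda_j$.*

*Proof.* At every miss, $\sum_\lambda\lambda x_\lambda(u)\le\int_0^\infty(1+s)^{-2}\,ds=1$. It therefore suffices to show that a set $A$ of diameter at most $D_\lambda$ has $O(\lambda\log H)$ misses in expectation.

Call the trial for size $\lambda'$ at $v$ *useful* if $\lambda'\ge\lambda$ and $d(v,A)\le D_{\lambda'}$. A successful useful trial covers $A$. Order the trials in time, and let $X$ be the sum of the probabilities of the useful trials that fail before any succeeds.

Consider the exponential of the running sum of these probabilities, set to zero upon a success. It is a nonnegative supermartingale, since $(1-x)e^x\le1$. Hence $\Pr[X\ge s]\le e^{-s}$.

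Let $u_1,\dots,u_N$ be the misses in $A$. No useful trial has succeeded when $u_i$ arrives, so $h_\lambda(u_i)\le1+X$. Put $s_i=1/H+\sum_{j<i}x_\lambda(u_j)$. Then $s_i\le g_\lambda(u_i)\le1+X$, and
$$s_{i+1}\ge s_i\Big(1+\frac1{\lambda(2+X)^2}\Big).$$
Thus $N\le1+2\lambda(2+X)^2\ln(H(1+X))$, whose expectation is $O(\lambda\log H)$. ∎

*Proof of Theorem 5.* The passed demands do not depend on the random choices. Fix $y$. Each passed demand $u$ of price $y/2$ has a size $\lambda_u$ with $\mu_y(B(u,r(\lambda_u,y)))\ge\lambda_u$.

Greedily select disjoint balls among these, in nonincreasing order of size. The selected sizes sum to at most $|\mu_y|$. Every demand in this copy lies within $2r(\lambda_u,y)$ of some selected center $u$. By Lemma 9, the copy has expected cost $O(|\mu_y|\log H)$.

By (1), the cluster $C$ of a bought ball of size $\lambda$ costs at most $2\lambda+8^py|C|$. Summing over $y$, the passed demands cost $O(Y\log H)$ in expectation. Lemmas 4 and 8, with $\rho=2H^{1/(q+1)}$, prove the theorem. ∎

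For $p=\infty$, one copy of the covering procedure with $D_\lambda=2\lambda$ can be run on all demands. Lemma 9 then gives the upper bound of $O(\log\log n)$ used for comparison in Section 1.2.

## 7 Conclusions and Open Problems

The logarithmic ratios of Online Facility Location and Online Sum-Radii Clustering have different sources. The first is caused by fixing centers, and the second by fixing the partition. Between the two problems, the cost of fixing the partition is a fractional power of $\log n$. We have determined this power for deterministic and randomized algorithms, in general metrics and in every Euclidean dimension.

Our bounds for $1<p<\infty$ leave a gap of a power of $\log\log n$, and their constants are not uniform in $p$. It remains open to close this gap, and to describe the transitions as $p$ tends to 1 or to $\infty$ with $n$. It would also be interesting to identify the symmetric norm that is hardest for randomized algorithms. Our exponent $1/(q+1)$ approaches $1/2$ as $p$ grows, but never reaches it.

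## Appendix: Removing the Knowledge of $n$

The algorithm of Theorem 1 does not use $n$. For the others, we use phases, as in [9]. Phase $j$ runs a fresh copy of the algorithm on the next $n_j=2^{2^j}$ demands. In the constantly many initial phases where $n_j$ is too small for our parameter choices, every demand becomes a singleton.

Deleting demands cannot increase the optimum. So phase $j$ costs $O(2^{\alpha j}j^4)\cdot\mathrm{OPT}$, where $\alpha$ is $1/q$ or $1/(q+1)$, as appropriate. The sum is dominated by the last phase, for which $2^j\le2\log_2n$. Theorems 4 and 5 therefore hold without advance knowledge of $n$.
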